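# Which Predictors Give a Free Lunch? An Exact Characterization of Performance Dominance in Higher-Order Replicator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelraouf and Shamma showed that replicator dynamics (RD) with a first-order low-pass predictor earns at least as much as standard RD in every payoff environment, and asked whether every passive predictor does so. We determine all causal convolution filters that, followed by the softmax mapping, have this property. No rationality or stability is assumed. For each number of actions $n\ge2$, a filter $g$ has finite regret exactly when $1/g$ is a Bernstein function that vanishes at the origin with finite slope $\rho$. Its worst-case regret is then exactly $\rho\log n$, and it dominates RD exactly when $\rho\le1$. Consequently, a stable predictor either dominates RD or suffers linear regret in a periodic environment. A second-order passive predictor falls in the second class, so the answer to the question is negative. We then characterize when one stable rational predictor dominates another for all $n$, and solve this criterion in closed form for anticipatory RD.

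**Index Terms:** Online learning, regret, replicator dynamics, passivity, Bernstein functions.

## I. Introduction

Regret compares a learner with the best fixed action in hindsight. In continuous time, replicator dynamics (RD) with $n$ actions has regret at most $\log n$, and similar bounds hold for follow-the-regularized-leader (FTRL) [2], [3]. Abdelraouf, Piliouras and Shamma [4] interpreted such bounds as passivity properties and proposed studying them for payoff-based higher-order dynamics. These dynamics filter the payoff before choosing a strategy, as in anticipatory learning [5]. Passivity of the added filter is known to govern their local stability in contractive games [6], [7].

Learners can also be compared with one another. Arunachaleswaran, Collina and Schneider [8] do this in discrete time against a strategic opponent. The closest work to this paper is by Abdelraouf and Shamma [1], who feed the same payoff signal to two learners. Their main theorem states that RD with the predictor $\gamma\lambda/(s+\lambda)$, called anticipatory RD, earns at least as much as RD on every payoff trajectory and every horizon. They obtain the same conclusion for a perfect predictor. For general passive predictors they prove a linearized version and leave the global statement open.

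This paper asks exactly which filters dominate RD, and how those filters compare among themselves. The contributions are as follows.

- For every fixed $n\ge2$, we characterize the causal convolution filters with finite regret, compute their worst-case regret, and characterize those that dominate RD. A filter dominates RD in every environment if and only if its worst-case regret is no larger than that of RD. The dominance then extends to FTRL (Section IV).
- We show that a stable predictor either dominates RD or has linear regret. Every positive combination of first-order low-pass predictors dominates RD. Passivity is necessary but not sufficient, which settles the question of [1] (Section V).
- We reduce dominance for all $n$ between two stable rational predictors to an inequality for scalar signals in which the softmax does not appear (Section VI).
- We solve that inequality for two anticipatory RDs with arbitrary parameters (Section VII).

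Several tools come from other areas. Lemma 1 is a form of the standard convexity identity for Volterra operators [9], [10]. The correlation inequality in Section VI is the one behind Zames–Falb multipliers [11], [12], and high-dimensional nonlinearities were used in [13] to prove exactness of such multiplier tests. The passage from positive resolvents to Bernstein functions is classical in potential theory and in the theory of completely positive kernels [14], [15]. The proof of the main theorem of [1] applies Pontryagin's conditions to a minimizer whose existence is assumed. Our proofs do not use that theorem and recover it as a special case.

## II. Preliminaries

### A. Notations

We write $\Delta_n$ for the simplex, $e_i$ for its vertices, $\mathbf 1_n$ for the all-ones vector, and $\sigma(z)_i=e^{z_i}/\sum_l e^{z_l}$ for the softmax. The positive and negative parts of a scalar $y$ are $y^+$ and $y^-$. The space of locally square-integrable signals on $[0,\infty)$ is $\mathbb L_e$, and such signals are extended by zero to negative times.

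A *filter* is a real signed measure $U$ on $[0,\infty)$ with finite variation on bounded intervals. Filters form a commutative algebra under convolution, with unit $\delta_0$. The transfer function of $U$ is $g(s)=\hat U(s)=\int e^{-s\tau}U(d\tau)$ wherever this converges absolutely.

### B. Online Learning

Given a payoff $p\in\mathbb L_e$, the learner with filter $U$ computes
$$z=U*p,\qquad x=\nabla\Phi(z),\qquad W_U(p,T)=\int_0^Tp(t)^\top x(t)\,dt. \tag{1}$$
Here $W_U$ is the cumulative reward. A *potential* $\Phi:\mathbb R^n\to\mathbb R$ is a convex function with Lipschitz gradient and $\Phi(0)=0$. Unless stated otherwise,
$$\Phi(z)=\log\Big(\frac1n\sum_i e^{z_i}\Big),\qquad \nabla\Phi=\sigma .$$
General potentials cover FTRL with any strongly convex regularizer and any initial score. The Bregman divergence is
$$D_\Phi(y,z)=\Phi(y)-\Phi(z)-\nabla\Phi(z)^\top(y-z)\ge0.$$
For the softmax it equals $D_{\rm KL}(\sigma(z)\,\|\,\sigma(y))$.

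By Young's inequality, $W_U(\cdot,T)$ is continuous on $L^2[0,T]$. Inequalities between rewards at a fixed horizon can therefore be checked on $C_c^\infty(0,T)$. In particular, it makes no difference whether payoffs are required to be continuously differentiable, as in [1].

Standard RD has $g(s)=1/s$. Its score is $r(t)=\int_0^tp$, and the chain rule gives
$$W_{\rm RD}(p,T)=\Phi(r(T)). \tag{2}$$
A *stable predictor* is a filter $H$ of finite total variation, with transfer function $h$. The associated *predictive RD* has $z=r+H*p$, that is, $g(s)=1/s+h(s)$. The predictor is *passive* if $\operatorname{Re}h(j\omega)\ge0$ for all real $\omega$.

### C. Regret

The regret against $\bar x\in\Delta_n$ and the worst-case regret are
$$R_T(\bar x)=\int_0^Tp^\top(\bar x-x)\,dt,\qquad \mathcal R_n(U)=\sup_{p,T,\bar x}R_T(\bar x).$$
The learner has *finite regret* if $\mathcal R_n(U)<\infty$. It is *no-regret* if $\limsup_{T\to\infty}\max_{\bar x}R_T(\bar x)/T\le0$ for every bounded smooth payoff.

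### D. Bernstein Functions

A function $\kappa$ on $(0,\infty)$ is a *Bernstein function* if
$$\kappa(s)=a+bs+\int_{(0,\infty)}(1-e^{-s\tau})\,\nu(d\tau), \tag{3}$$
where $a,b\ge0$, $\nu\ge0$ and $\int\min(1,\tau)\,\nu(d\tau)<\infty$. In this case $b=\lim_{s\to\infty}\kappa(s)/s$. We use two standard facts.

- **(F1)** A finite pointwise limit of Bernstein functions is a Bernstein function [16, Ch. 3].
- **(F2)** If $U\ge0$ and $s\hat U(s)\to\eta\in[0,\infty)$ as $s\downarrow0$, then $U([0,t])/t\to\eta$ as $t\to\infty$. This is Karamata's theorem [17, Thm. 1.7.1].

**Definition 1.** A filter is a *renewal filter with mean $\rho$* if its transfer function $g$ exists for all $s>0$ and $1/g$ has the form (3) with
$$a=0,\qquad \rho=b+\int\tau\,\nu(d\tau)\in(0,\infty).$$
By monotone convergence, this says that $1/g$ is a Bernstein function and $sg(s)\to1/\rho$ as $s\downarrow0$.

These filters are the renewal measures of increasing Lévy processes with finite mean.

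## III. Motivation

**Example 1.** RD with learning rate $\eta>0$ has $g(s)=\eta/s$ and earns $\Phi(\eta r(T))/\eta$. By convexity this is nondecreasing in $\eta$, while the regret bound $(\log n)/\eta$ decreases. In this family a better worst case goes together with a better reward in every environment.

**Example 2.** The predictors
$$\frac1{s+1}\qquad\text{and}\qquad\frac{2s+3}{3(s+1)^2}$$
are both stable and passive. Both have unit DC gain and a positive, decreasing, convex impulse response. The linearized result of [1] applies to both. We show in Section V that the first has regret at most $\log n$, while the second has linear regret in a periodic environment.

We use the notions of dominance from [1], with the same potential for both learners.

**Definition 2.** The filter $U_1$ *uniformly dominates* $U_2$ if $W_{U_1}(p,T)\ge W_{U_2}(p,T)$ for all $p$ and $T$. It *asymptotically dominates* $U_2$ if, for every smooth $p$,
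$$\liminf_{T\to\infty}\frac{W_{U_1}(p,T)}T\ \ge\ \liminf_{T\to\infty}\frac{W_{U_2}(p,T)}T .$$

Uniform dominance implies asymptotic dominance. As in [1], no common bound is imposed on the amplitudes of the payoffs.

## IV. Performance Comparison with Replicator Dynamics

### A. A Reward Identity

For a renewal filter, let $k=b\delta_0+\nu((\tau,\infty))\,d\tau$. This is a nonnegative measure of mass $\rho$.

**Lemma 1.** *Let $U$ be a renewal filter with mean $\rho$, let $\Phi$ be any potential, and put*
$$S(p,T)=\int_{(0,\infty)}\int_0^TD_\Phi\big(z(t-\tau),z(t)\big)\,dt\,\nu(d\tau)\ge0 .$$
*For $p\in C_c^\infty(0,\infty)$,*
$$W_U(p,T)=\big(k*\Phi(z)\big)(T)+S(p,T). \tag{4}$$
*For every $p\in\mathbb L_e$,*
$$W_U(p,T)\ge\rho\,\Phi\big(r(T)/\rho\big)+S(p,T). \tag{5}$$

*Proof.* By Fubini's theorem, $s\hat k(s)=1/g(s)$. Uniqueness of Laplace transforms shows that $k*U$ is Lebesgue measure on $[0,\infty)$, so $r=k*z$.

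If $f\in C^1(\mathbb R)$ vanishes on $(-\infty,0]$, Fubini's theorem also gives
$$\frac d{dt}(k*f)(t)=(k*\dot f)(t)=b\dot f(t)+\int\big(f(t)-f(t-\tau)\big)\,\nu(d\tau). \tag{6}$$
Let $p\in C_c^\infty(0,\infty)$. Apply (6) to $f=z$, for which the left side is $p$, and take the inner product with $\nabla\Phi(z(t))$. Then subtract (6) for $f=\Phi(z)$. The terms containing $b$ cancel, leaving
$$p(t)^\top\nabla\Phi(z(t))-\frac d{dt}\big(k*\Phi(z)\big)(t)=\int D_\Phi\big(z(t-\tau),z(t)\big)\,\nu(d\tau).$$
Integration gives (4), and Jensen's inequality for the probability measure $k/\rho$ gives (5).

For general $p$, approximate in $L^2[0,T]$. The reward, $r(T)$, and the inner integral in $S$ all converge. Fatou's lemma in $\tau$ preserves (5). ∎

### B. Filters with Finite Regret

**Theorem 1.** *Fix $n\ge2$. A filter $U$ has finite regret if and only if it is a renewal filter. If its mean is $\rho$, then*
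$$\mathcal R_n(U)=\rho\log n .$$

*Proof.* We have $\rho\Phi(r/\rho)\ge\max_ir_i-\rho\log n$. Hence (5) gives $\mathcal R_n(U)\le\rho\log n$ for a renewal filter.

Conversely, suppose that $C=\mathcal R_n(U)<\infty$. Then $U\ne0$, because a constant strategy has unbounded regret. We show that $U$ is a renewal filter with $\rho\log n\le C$.

*Large payoffs.* Let $u$ be a continuous scalar signal, $y=U*u$, and $p=Mue_1$. As $M\to\infty$,
$$x_1=\frac{e^{My}}{e^{My}+n-1}\ \longrightarrow\ \chi:=1_{\{y>0\}}+\tfrac1n1_{\{y=0\}} .$$
Divide $R_T(e_1)\le C$ and $R_T(e_2)\le C$ by $M$. Dominated convergence yields
$$\int_0^Tu(1-\chi)\,dt\le0\le\int_0^Tu\chi\,dt\qquad\text{for all }T. \tag{7}$$

*Positivity of the resolvent.* For all large $q>0$, we can write $\delta_0+qU=c(\delta_0+N)$ with $c\ne0$ and $N(\{0\})=0$. For each $T$, we have $\int_{[0,T]}e^{-\theta\tau}|N|(d\tau)<1$ when $\theta$ is large. The Neumann series therefore converges on bounded intervals, and $\delta_0+qU$ has a convolution inverse. Denote that inverse by $\delta_0-V_q$.

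Take $f\in C_c(0,\infty)$ with $f\ge0$, and set $u=f-V_q*f$. Then $u=f-qy$ and $qy=V_q*f$, so (7) becomes
$$\int_0^Tf(1-\chi)\,dt+q\int_0^Ty^-dt\le0,\qquad q\int_0^Ty^+dt\le\int_0^Tf\chi\,dt .$$
The first inequality forces $V_q*f\ge0$. The second then gives $\int V_q*f\le\int f$. Since $f$ is arbitrary, $V_q$ is a nonnegative measure of mass at most one.

*The Bernstein property.* Since $\delta_0-V_q$ is invertible, $V_q\neq\delta_0$. Thus $\hat V_q(s)<1$ for $s>0$. The series $\sum_{l\ge0}V_q^{*l}$ then has a finite Laplace transform and inverts $\delta_0-V_q$, so it equals $\delta_0+qU$. It follows that $U\ge0$ and $0<g(s)<\infty$ for $s>0$. Moreover,
$$\frac{q}{1+qg(s)}=q\big(1-\hat V_q(0)\big)+q\int(1-e^{-s\tau})\,V_q(d\tau)$$
is a Bernstein function. Letting $q\to\infty$ and using (F1), we find that $1/g$ is a Bernstein function. By (3), the limit $\eta=\lim_{s\downarrow0}sg(s)$ exists in $[0,\infty)$.

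*Small payoffs.* Take $p\equiv\varepsilon e_1$ and $T=L/\varepsilon$. With $\theta=\varepsilon t$,
$$C\ge R_T(e_1)=\int_0^L\frac{(n-1)\,d\theta}{n-1+\exp\big(\varepsilon U([0,\theta/\varepsilon])\big)} .$$
Let $\varepsilon\downarrow0$ using (F2), and then let $L\to\infty$. This gives
$$C\ge\int_0^\infty\frac{(n-1)\,d\theta}{n-1+e^{\eta\theta}} .$$
Hence $\eta>0$, and the integral equals $(\log n)/\eta$. So $U$ is a renewal filter with mean $\rho=1/\eta$, and $\rho\log n\le C$. ∎

### C. Global Dominance

**Theorem 2.** *Fix $n\ge2$ and let $U$ be any filter. The following are equivalent.*

*(a) $U$ uniformly dominates RD.*

*(b) $\mathcal R_n(U)\le\log n$.*

*(c) $U$ is a renewal filter with mean $\rho\le1$.*

*If they hold, then in every dimension and for every potential,*
$$W_U(p,T)-W_{\rm RD}(p,T)\ge S(p,T)\ge0. \tag{8}$$
*For the softmax and $\nu\ne0$, the gap is strictly positive unless $p(t)\in\operatorname{span}\{\mathbf 1_n\}$ for almost every $t\in[0,T]$.*

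*Proof.* By (2), RD has regret at most $\log n$, so (a) implies (b). Theorem 1 shows that (b) implies (c). If $\rho\le1$, convexity and $\Phi(0)=0$ give $\Phi(r)\le\rho\Phi(r/\rho)$. Then (2) and (5) give (8), and hence (a).

Suppose that $\nu\ne0$ and $S(p,T)=0$ for the softmax. Then some $\tau>0$ satisfies $\sigma(z(t))=\sigma(z(t-\tau))$ for almost every $t\in[0,T]$. Since $z=0$ at negative times, iteration gives $z(t)\in\operatorname{span}\{\mathbf 1_n\}$ almost everywhere on $[0,T]$. The same then holds for $r=k*z$ and for $p=\dot r$. ∎

## V. Predictive Replicator Dynamics

### A. Reduction to Periodic Environments

Let $\mathcal P$ be the vector space of smooth real functions on $\mathbb R$ that have some positive integer period and zero mean. The average over a period is written $\langle\cdot\rangle$. For $g=1/s+h$ with $h$ stable and $u\in\mathcal P$, let $gu\in\mathcal P$ be the sum of the zero-mean primitive of $u$ and $H*u$. In convolutions with periodic signals, the whole past of the signal is used.

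If $p\in\mathcal P^n$ is switched on at time zero, the score approaches the periodic signal
$$z=\langle r\rangle+gp. \tag{9}$$
Indeed, the error at time $t$ is at most $\|p\|_\infty|H|((t,\infty))$. The average reward therefore converges to $\bar W(p)=\langle p^\top\nabla\Phi(z)\rangle$.

**Lemma 2.** *Fix a potential and two stable predictors, with rewards $W_1$ and $W_2$. If $W_1(p,T)<W_2(p,T)$ for some $p$ and $T$, then $\bar W_1(\tilde p)<\bar W_2(\tilde p)$ for some $\tilde p\in\mathcal P^n$.*

*Proof.* We may assume $p\in C_c^\infty(0,T)$. Choose $\varphi\in C_c^\infty(0,1)$ with integral one. For large $L$ such that $T+2L$ is an integer, define
$$p_L(t)=p(t)-\frac{r(T)}L\,\varphi\Big(\frac{t-T}L\Big),\qquad 0\le t\le T+2L,$$
and extend periodically. Then $p_L\in\mathcal P^n$. Its supremum norm and its $L^1$ norm over a period are bounded independently of $L$. We split the steady-state reward gap over one period into three parts.

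On $[0,T]$, the steady-state scores differ from the original scores by at most $\|p_L\|_\infty|H_i|([L,\infty))$, because $p_L=0$ on $[-L,0]$. This part tends to $W_1(p,T)-W_2(p,T)<0$.

On $[T,T+L]$, we have $p_L=O(1/L)$. The score difference $(H_1-H_2)*p_L$ is bounded in $L^1$ over a period, and $\nabla\Phi$ is Lipschitz. This part is $O(1/L)$.

On $[T+L,T+2L]$, the payoff vanishes. The total is therefore negative for large $L$. ∎

### B. Dominance or Linear Regret

**Corollary 1.** *Fix $n\ge2$ and a stable predictor $h\neq0$.*

*(i) If $s/(1+sh(s))$ is a Bernstein function, predictive RD has worst-case regret $\log n$ and uniformly dominates RD, strictly in the sense of Theorem 2.*

*(ii) Otherwise, some $p\in\mathcal P^n$ gives predictive RD a strictly negative average reward, while RD and every fixed strategy have average reward zero.*

*Thus uniform dominance over RD, asymptotic dominance over RD, finite regret and no-regret are equivalent for stable predictors.*

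*Proof.* Stability gives $sg(s)\to1$ as $s\downarrow0$. In case (i) the filter is a renewal filter with $\rho=1$, and $\nu\ne0$ because $h\ne0$. Theorems 1 and 2 apply.

In case (ii), uniform dominance fails by Theorem 2. Apply Lemma 2 with $H_2=0$. For $p\in\mathcal P^n$ the signal $r$ is bounded, and so are the cumulative rewards of RD and of every fixed strategy. ∎

### C. Rational Predictors and Passivity

For the finite-dimensional predictors of [1], the criterion is a sign condition on a single impulse response.

**Proposition 1.** *Let $h$ be rational, strictly proper and stable. Predictive RD uniformly dominates RD if and only if*
$$\frac{s}{1+sh(s)}=bs+c-\hat\nu(s), \tag{10}$$
*where $b>0$, $c\in\mathbb R$, and $\hat\nu$ is strictly proper and stable with impulse response $\nu(t)\ge0$. In that case $h$ is passive, and its impulse response $\mathsf h$ satisfies*
$$\big(1+\mathsf h(0)\big)\,\mathsf h''(0)\ge\mathsf h'(0)^2. \tag{11}$$

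*Proof.* If (10) holds, setting $s=0$ gives $c=\hat\nu(0)$. Then (10) has the form (3).

Conversely, let $\kappa=1/g$ have the form (3). Then $b=\lim_{s\to\infty}1/(1+sh(s))$ is nonzero, since $sh(s)$ is bounded. The rational function $\kappa(s)-bs$ is $o(s)$ at infinity, hence bounded there. By monotone convergence, $\nu$ is a finite measure. Its Laplace transform is rational, bounded on the right half-plane, and zero at infinity. This gives (10).

By (3), $\operatorname{Re}\kappa\ge0$ on the right half-plane. Hence $\operatorname{Re}h(j\omega)=\operatorname{Re}g(j\omega)\ge0$ for $\omega\ne0$, and passivity follows by continuity.

Finally, $g(s)=c_0/s+c_1/s^2+c_2/s^3+\cdots$ at infinity, with $c_0=1+\mathsf h(0)=1/b$, $c_1=\mathsf h'(0)$ and $c_2=\mathsf h''(0)$. Inverting this series gives $\nu(0)=(c_0c_2-c_1^2)/c_0^3$, which proves (11). ∎

**Corollary 2.** *Every predictor $h(s)=\sum_{l=1}^Na_l/(s+\lambda_l)$ with $a_l,\lambda_l>0$ uniformly dominates RD, for every potential.*

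*Proof.* We may take the $\lambda_l$ distinct. Between consecutive real poles, $g$ decreases from $+\infty$ to $-\infty$ with $g'<0$. Its $N$ zeros $-\zeta_l$ are therefore negative and simple. So (10) holds with $b=1/(1+\sum_l a_l)$ and $\nu(t)=\sum_le^{-\zeta_lt}/|g'(-\zeta_l)|$. Apply Theorem 2. ∎

The main theorem of [1] is the softmax case with $N=1$. The next result answers the question left open there.

**Corollary 3.** *For every $\gamma>0$, the predictor*
$$h(s)=\gamma\,\frac{2s+3}{3(s+1)^2}$$
*is stable and passive. For every $n\ge2$, it fails to dominate RD even asymptotically, and it has linear regret under some smooth periodic payoff.*

*Proof.* We have
$$\operatorname{Re}h(j\omega)=\frac{\gamma(3+\omega^2)}{3(1+\omega^2)^2}>0,\qquad \mathsf h(t)=\frac\gamma3(2+t)e^{-t}.$$
Thus $\mathsf h'(0)=-\gamma/3$ and $\mathsf h''(0)=0$, which violates (11). Apply Corollary 1(ii). ∎

A strict reward deficit at a fixed horizon survives a small change of predictor. Hence $h+\varepsilon$ also fails for small $\varepsilon>0$, although its real part is bounded away from zero.

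## VI. Performance Comparison Between Two Predictors

We now replace RD by an arbitrary second predictor. Let $g_i=1/s+h_i$ for $i=1,2$. For a scalar signal $u\in\mathcal P$, write
$$u_i=g_iu,\qquad d(u)=\max u_1-\max u_2 .$$

**Theorem 3.** *Let $h_1\ne h_2$ be proper, stable, rational predictors. The following are equivalent.*

*(a) For the softmax, learner 1 asymptotically dominates learner 2 for every $n\ge2$.*

*(b) Learner 1 uniformly dominates learner 2 for every $n$ and every potential.*

*(c) There is $\alpha\ge0$ such that, for every $u\in\mathcal P$, every maximizer $t_1$ of $u_1$ and every maximizer $t_2$ of $u_2$,*
$$u(t_2)\le\alpha\,d(u)\le u(t_1). \tag{12}$$

*Proof.* Clearly (b) implies (a).

*(c) implies (b).* By Lemma 2, it suffices to show $\bar W_1(p)\ge\bar W_2(p)$ for $p\in\mathcal P^n$. Let $z_i$ be the steady-state scores (9), $x_i=\nabla\Phi(z_i)$ and $\bar\Phi_i=\langle\Phi(z_i)\rangle$. Averaging over $t$, define two members of $\mathcal P$:
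$$u(\tau)=\langle x_1(t)^\top p(t+\tau)\rangle,\qquad v(\tau)=\langle x_2(t)^\top p(t+\tau)\rangle .$$
The constant $\langle r\rangle$ in (9) is the same for both learners. Convexity therefore gives, for $i=1,2$,
$$u_i(\tau)-u_1(0)=\big\langle x_1(t)^\top\big(z_i(t+\tau)-z_1(t)\big)\big\rangle\le\bar\Phi_i-\bar\Phi_1 .$$
So $0$ maximizes $u_1$, and $d(u)\ge\bar\Phi_1-\bar\Phi_2$. Likewise, $v_i(\tau)-v_2(0)\le\bar\Phi_i-\bar\Phi_2$. So $0$ maximizes $v_2$, and $d(v)\le\bar\Phi_1-\bar\Phi_2$. By (12),
$$\bar W_2(p)=v(0)\le\alpha d(v)\le\alpha d(u)\le u(0)=\bar W_1(p).$$

*(a) implies (c).* We first show that, if $u,v\in\mathcal P$ and $0$ maximizes both $u_1$ and $v_2$, then
$$d(u)>d(v)\quad\Longrightarrow\quad u(0)\ge v(0). \tag{13}$$

Suppose instead that $d(u)>d(v)$ and $u(0)<v(0)$. Choose a common integer period $L$ so large that $g_i(2\pi j/L)\ne0$ for both $i$. By adding small sinusoids to $u$ and $v$, we can add a small positive multiple of $\cos(2\pi t/L)$ to $u_1$ and to $v_2$. This preserves both strict inequalities. We may thus assume that $0$ is the only maximizer of $u_1$ and of $v_2$ modulo $L$. Since $d(u)>d(v)$, there is $c\in\mathbb R$ with
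$$\max v_1+c<\max u_1,\qquad \max u_2<\max v_2+c .$$

Consider $n=2N$ actions with payoffs $Mu(t+lL/N)$ and $Mv(t+lL/N)$, for $l=1,\dots,N$. Adding a smooth compactly supported payoff shifts the limiting scores of both learners by its integral. We choose this transient so that the limiting scores of learner $i$ are
$$Mu_i(t+lL/N)\qquad\text{and}\qquad M\big(v_i(t+lL/N)+c\big).$$

Fix $\varepsilon>0$. By uniqueness of the maximizer, there is $\delta>0$ such that $u_1(\theta)\ge\max u_1-2\delta$ implies $|u(\theta)-u(0)|<\varepsilon$. We also take $\delta$ small enough that $\max v_1+c<\max u_1-2\delta$.

For large $N$, learner 1 has at every time an action with limiting score at least $M(\max u_1-\delta)$. Its actions with score below $M(\max u_1-2\delta)$ then have total probability at most $2Ne^{-M\delta}$. Every other action has payoff within $M\varepsilon$ of $Mu(0)$. Taking first $N$ and then $M$ large, the average reward of learner 1 is within $2M\varepsilon$ of $Mu(0)$.

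By the same argument, the average reward of learner 2 is within $2M\varepsilon$ of $Mv(0)$. For small $\varepsilon$ this contradicts (a), proving (13).

Now define subsets of $\mathbb R^2$:
$$\mathcal A=\{(\xi,u(0)):u\in\mathcal P,\ 0\text{ maximizes }u_1,\ \xi\le d(u)\},$$
$$\mathcal B=\{(\xi,v(0)):v\in\mathcal P,\ 0\text{ maximizes }v_2,\ \xi\ge d(v)\}.$$
The function $d$ is superadditive on the signals defining $\mathcal A$ and subadditive on those defining $\mathcal B$. Both sets are therefore convex cones containing the origin.

By (13), $\mathcal A-\mathcal B$ misses the open quadrant $\{(\xi,y):\xi>0,\ y<0\}$. Separation gives $\alpha,\beta\ge0$, not both zero, such that $\beta y-\alpha\xi$ is nonnegative on $\mathcal A$ and nonpositive on $\mathcal B$. After time shifts, this reads
$$\beta u(t_2)\le\alpha d(u)\le\beta u(t_1)\qquad\text{for all }u\in\mathcal P .$$
If $\beta>0$, dividing by $\beta$ gives (c).

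If $\beta=0$, then $d\equiv0$. Let $\hat\mu=g_2/g_1$ and $\omega=2\pi/L$, with $L$ a large integer. Taking $u_1=\cos\omega t$ and $u_1=\cos2\omega t$ gives $|\hat\mu(j\omega)|=|\hat\mu(2j\omega)|=1$. Taking $u_1=\cos\omega t+\cos2\omega t$ gives $\max u_2=2$, so the two harmonics of $u_2$ peak together. Hence $\hat\mu(2j\omega)=\hat\mu(j\omega)^2$.

This holds for infinitely many $\omega$, so $\hat\mu(2s)=\hat\mu(s)^2$ identically. Comparing degrees shows that the rational function $\hat\mu$ is constant. Since $\hat\mu(0)=1$, we get $h_1=h_2$, which was excluded. ∎

## VII. Performance Comparison Between Anticipatory Replicator Dynamics

Let $h_i(s)=\gamma_i\lambda_i/(s+\lambda_i)$ with $\gamma_i,\lambda_i>0$ and $h_1\ne h_2$. Define
$$b_i=\frac1{1+\gamma_i\lambda_i},\qquad \zeta_i=b_i\lambda_i,\qquad E=\zeta_2-\zeta_1,\qquad F=E+\lambda_1-\lambda_2 .$$
When $E$ and $F$ are positive, put
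$$\beta_{\rm s}=\frac{b_2\zeta_1(\lambda_2-\zeta_2)}E,\qquad \alpha_{\rm s}=\frac{b_2\zeta_1(\lambda_2-\zeta_1)}E,$$
$$\beta_{\rm f}=\frac{b_1\zeta_2(\lambda_2-\zeta_2)}F,\qquad \alpha_{\rm f}=\frac{b_1(\zeta_1+F)(\lambda_1-\zeta_1)}F .$$

**Theorem 4.** *Anticipatory RD with parameters $(\gamma_1,\lambda_1)$ uniformly dominates anticipatory RD with parameters $(\gamma_2,\lambda_2)$ for every $n$ if and only if*
$$E>0,\qquad F>0,\qquad \max\{\beta_{\rm s},\beta_{\rm f}\}\le\min\{\alpha_{\rm s},\alpha_{\rm f}\}. \tag{14}$$

*Proof.* By Theorem 3, we must show that (14) is equivalent to the existence of $\alpha\ge0$ satisfying (12).

*Reformulation.* The function $1/g_i=b_is(s+\lambda_i)/(s+\zeta_i)$ has the form (3) with $a=0$, $b=b_i$ and density
$$\nu_i(t)=K_ie^{-\zeta_it},\qquad K_i=b_i\zeta_i(\lambda_i-\zeta_i)>0 .$$
Let $\mu=\mu_0\delta_0+\mu_a(t)\,dt$ be the filter with transfer function
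$$\hat\mu(s)=\frac{g_2(s)}{g_1(s)}=\mu_0\frac{(s+\lambda_1)(s+\zeta_2)}{(s+\zeta_1)(s+\lambda_2)},\qquad \mu_0=\frac{b_1}{b_2}.$$
Then $\hat\mu(0)=1$ and $\mu_a(0)=\mu_0F$. The function $\psi=\nu_2*\mu$ satisfies $\psi(0)=\mu_0K_2$.

The map $u\mapsto u_1$ is a bijection of $\mathcal P$. Hence $w=\max u_1-u_1$ ranges over all smooth nonnegative functions that have an integer period and a zero. Set $\tilde w=\mu*w=\max u_1-u_2$. Then $d=d(u)=\min\tilde w$, the points $t_1$ are the zeros of $w$, and the points $t_2$ are the minimizers of $\tilde w$. Since $u=(1/g_i)u_i$ and $\dot u_i(t_i)=0$,
$$u(t_1)=(\nu_1*w)(t_1),\qquad u(t_2)=\big(\nu_2*(\tilde w-d)\big)(t_2). \tag{15}$$

If $E\ge0$, then $\zeta_1\le\zeta_2<\lambda_2$, and partial fractions give
$$\mu_a(t)=EAe^{-\zeta_1t}+(\lambda_2-\zeta_2)Be^{-\lambda_2t},\qquad \psi(t)=K_2\big(Ae^{-\zeta_1t}-Be^{-\lambda_2t}\big), \tag{16}$$
where
$$A=\mu_0\frac{\lambda_1-\zeta_1}{\lambda_2-\zeta_1}>0,\qquad B=\mu_0\frac{\lambda_1-\lambda_2}{\lambda_2-\zeta_1}.$$
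If also $F>0$, then $e^{\lambda_2t}\mu_a(t)$ is nondecreasing and initially positive. In that case $\mu_a>0$ and $\psi>0$. The constants in (14) can be written as
$$\beta_{\rm s}=\frac{K_2}E-\frac{K_2}{\zeta_2},\quad \alpha_{\rm s}=\frac{K_1}{EA},\quad \beta_{\rm f}=\frac{\mu_0K_2}F,\quad \alpha_{\rm f}=\frac{K_1}{\zeta_1}+\frac{K_1}F .$$

*Sufficiency.* Assume (14), and choose $\alpha$ between the maximum and the minimum in (14). Then $\alpha>0$, and $d\ge0$ because $\mu\ge0$.

Suppose first that $\lambda_1\le\lambda_2$, so that $B\le0$. By (15) and (16),
$$d\le\tilde w(t_1)=(\mu_a*w)(t_1)\le\frac{EA}{K_1}u(t_1).$$
Thus $u(t_1)\ge\alpha_{\rm s}d$. Next,
$$\frac{\mu_0}{\hat\mu(s)}=1-\frac F{s+\zeta_2}-\frac{(\lambda_1-\zeta_1)(\lambda_2-\lambda_1)}{(s+\lambda_1)(s+\zeta_2)},$$
and the last fraction has a nonnegative impulse response. Apply this filter to $\tilde w-d\ge0$ and evaluate at $t_2$. We obtain
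$$-\mu_0d\le\mu_0\big(w(t_2)-d\big)\le-\frac F{K_2}u(t_2).$$
Thus $u(t_2)\le\beta_{\rm f}d$, and (12) holds.

Suppose now that $\lambda_1\ge\lambda_2$. Then $B\ge0$, so $\psi\le K_2\mu_a/E$ by (16). Consequently,
$$u(t_2)+\frac{K_2}{\zeta_2}d=(\psi*w)(t_2)\le\frac{K_2}E\tilde w(t_2)=\frac{K_2}Ed .$$
Thus $u(t_2)\le\beta_{\rm s}d$. Next,
$$\frac1{\hat\mu(s)}\Big(1+\frac F{s+\zeta_1}\Big)=\frac1{\mu_0}\Big(1+\frac{(\lambda_1-\lambda_2)(\lambda_2-\zeta_2)}{(s+\lambda_1)(s+\zeta_2)}\Big).$$
This is the transform of a nonnegative measure of mass $1+F/\zeta_1$. Applying it to $\tilde w\ge d$ and evaluating at $t_1$ gives $Fu(t_1)/K_1\ge(1+F/\zeta_1)d$. Thus $u(t_1)\ge\alpha_{\rm f}d$, and (12) holds again.

*Necessity: signs.* Assume (12). If $w\ne0$, then $\tilde w$ is nonconstant, so $u(t_2)>0$ by (15). Hence $d>0$, that is, $\mu*w>0$. Taking for $w$ trains of narrow bumps with long periods gives $\mu_a\ge0$. In particular, $F\ge0$.

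We also have $E\ge0$. Otherwise the Laplace integral of the nonzero measure $\mu\ge0$ would converge at $s=-\zeta_2$, where $\hat\mu$ vanishes.

*Necessity: a fast signal.* Fix $I>0$ with $IF<1$. For a large integer $L$, define an $L$-periodic signal by $w=1+I\varphi-\theta$ on $[-L/2,L/2]$. Here $\varphi\ge0$ is smooth, has integral one, and is supported in $[-2/L,-1/L]$. The smooth function $\theta$ takes values in $[0,1]$, is supported in $[-1/L,1/L]$, and has $\theta(0)=1$. We take $t_1=0$.

As $L\to\infty$, uniformly on $[-1/L,1/L]$,
$$\tilde w=1-\mu_0\theta+\mu_0IF+o(1),$$
while $\tilde w\ge1-o(1)$ on the rest of the period. Thus $d\to1-\mu_0(1-IF)<1$, and we may take $|t_2|\le1/L$ for large $L$. By (15),
$$u(t_1)\to K_1(1/\zeta_1+I),\qquad u(t_2)\ge\big(\psi*(w-1)\big)(t_2)\to\mu_0K_2I .$$
So (12) gives
$$\mu_0K_2I\le\alpha\big(1-\mu_0(1-IF)\big)\le K_1(1/\zeta_1+I).$$
If $F=0$, the first inequality fails for large $I$. Therefore $F>0$, and letting $I\uparrow1/F$ yields $\beta_{\rm f}\le\alpha\le\alpha_{\rm f}$.

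*Necessity: a slow signal.* Let $w\ge0$ be smooth and $L$-periodic, supported in $[0,1/L]$ modulo $L$, with integral $e^{\zeta_1L}$ over a period. Again take $t_1=0$. If $f$ is positive and continuous on $[0,\infty)$ and $e^{\zeta_1t}f(t)\to c\in[0,\infty)$, then as $L\to\infty$,
$$(f*w)(0)\to c,\qquad \min(f*w)\ge e^{\zeta_1L}\min_{[0,L]}f\to c .$$
Apply this to $f=\nu_1$, $\mu_a$ and $\psi$, using (16). Since $\tilde w\ge\mu_a*w$ with equality at $0$, we obtain
$$u(t_1)\to K_1,\qquad d\to EA,\qquad \liminf u(t_2)\ge K_2A-K_2EA/\zeta_2 .$$
So (12) gives
$$K_2A(1-E/\zeta_2)\le\alpha EA\le K_1 .$$
This excludes $E=0$ and yields $\beta_{\rm s}\le\alpha\le\alpha_{\rm s}$. Together with the bounds from the fast signal, it proves (14). ∎

**Corollary 4.** *If $\lambda_1=\lambda_2$ and $\gamma_1>\gamma_2$, learner 1 uniformly dominates learner 2 for every $n$ and every potential. If $\gamma_1=\gamma_2$ and $\lambda_1\ne\lambda_2$, neither learner dominates the other for all $n$, even asymptotically.*

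*Proof.* In the first case, $E=F>0$ and $\beta_{\rm s}=\beta_{\rm f}<\alpha_{\rm s}=\alpha_{\rm f}$. In the second case, both $\zeta$ and $\lambda-\zeta$ are strictly increasing in $\lambda$ at fixed $\gamma$. Thus $E$ and $F=(\lambda_1-\zeta_1)-(\lambda_2-\zeta_2)$ have opposite signs. Apply Theorems 3 and 4. ∎

**Example 3.** Let $(\gamma_2,\lambda_2)=(1/2,2)$. For $(\gamma_1,\lambda_1)=(5/3,3)$, we find $[\beta_{\rm s},\alpha_{\rm s}]=[1/2,3/4]$ and $[\beta_{\rm f},\alpha_{\rm f}]=[1/9,5/9]$, so learner 1 dominates. For $(\gamma_1,\lambda_1)=(1,3)$, we find $\beta_{\rm s}=3/2>9/10=\alpha_{\rm f}$. Dominance then fails for some $n$, although the first predictor has both the larger gain and the larger bandwidth.

## VIII. Conclusion and Future Work

Among causal convolution filters followed by the softmax, matching the worst-case regret of RD is equivalent to earning at least as much as RD in every environment. For stable predictors, RD is therefore the worst of all the no-regret learners. The property that decides membership in this class is the Bernstein property of $1/g$, which is strictly stronger than passivity of the predictor. Between two stable rational predictors, dominance for all numbers of actions is decided by (12), and for anticipatory RD by (14).

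Two questions remain. Theorems 1 and 2 hold for each fixed $n$, whereas the necessity part of Theorem 3 uses arbitrarily many actions, and we have not determined the pairwise order for a fixed $n$. The counterexamples also use payoffs whose amplitude depends on the predictor. It would be useful to characterize dominance under a prescribed amplitude bound.
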